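# The Computational Price of Separating Estimation from Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a decision whose risk depends on an unknown covariance matrix with factor structure. It is standard to build a risk model from data and only then look at the objective. We show that, under standard hardness assumptions, this separation can make efficient learning impossible, even in a correctly specified Gaussian model. For factor loadings supported on $k$ of $M$ variables, we give a polynomial-time estimator, directed by the objective, that attains the minimax regret $k\log(eM/k)/N$ from $N$ samples. It allows any concave objective and any number and strength of factors. Under the planted clique conjecture, every polynomial-time covariance estimator that ignores the objective has regret at least $\min\{k^2,M,N\}^{1-o(1)}/N$. Under the hardness of learning noisy parities, we exhibit factor models in which a directed estimator earns almost the optimal payoff from $M^{\gamma}$ samples, for any fixed $\gamma>0$. Every tractable risk model built without the objective earns a vanishing fraction of that payoff from $M^{1/2-\gamma}$ samples. This includes approximate Bayesian, regularized, and robust methods, even after tuning on the true payoff.

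*Subject classifications:* principal component analysis; covariance matrix estimation; portfolio management; robust optimization; computational complexity.

## 1. Introduction

A decision maker observes $N$ independent samples of an $M$-dimensional Gaussian vector. She then chooses a decision whose payoff is a known reward minus a variance. In portfolio management, the samples are asset returns and the reward reflects return forecasts. The variance is usually supplied by a factor model that was fitted without reference to those forecasts.

Kao and Van Roy (2014) proposed *directed principal component analysis* (PCA), which lets the objective influence the fitted factors. Their theory compares it with one particular estimator, under the assumption that the sample covariance matrix equals the true one. They also observe that exact Bayesian analysis separates estimation from optimization at no loss, and they trace the room for improvement to its intractability.

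This leaves a basic question. Does the objective merely compensate for a poor approximation, so that a better estimator would restore the separation? Or must an efficient method use the objective in forming its view of risk? We show that it sometimes must.

We begin with sparse loadings, an extension that Kao and Van Roy proposed. Estimating a sparse factor is believed to be computationally hard over a wide range of sample sizes. Theorem 1 shows that making a good decision is nevertheless easy. A missing factor matters only if the current decision is exposed to it, and in that case the decision's own returns reveal the factor. Theorem 2 determines how much is lost by any efficient covariance estimator that is denied the objective. The regret ratio can reach $M^{1/2-o(1)}$.

A risk model need not be a covariance matrix. It may be a worst case over a confidence region, or an empirical variance with a penalty. Our main result, Theorem 3, covers all such models through one property they share: the decision is a monotone function of the return forecasts. We construct factor models in which a rule can be monotone and sample efficient, or tractable and sample efficient, but cannot have all three properties. The gap in sample size exceeds any given polynomial.

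In both settings, an estimator with unlimited computation does just as well without the objective. The value of the objective is thus purely computational, and the lower bounds are conditional on hardness assumptions.

Three lines of research are related to ours.

The first is decision-aware estimation (Elmachtoub and Grigas 2022). For correctly specified models, known comparisons often favor estimating first (Hu et al. 2022, Elmachtoub et al. 2023). Goldberg et al. (2022) and Gurdogan and Shkolnik (2024) show that eigenvectors corrected toward the objective improve on PCA. These works compare specified procedures. Our lower bounds apply to all efficient procedures that keep the separation.

The second is the computational theory of sparse PCA, begun by Berthet and Rigollet (2013). Hardness of estimation does not by itself imply regret for an objective fixed in advance, as Theorem 1 shows. We use Gaussianization and rotation devices from Ma and Wu (2015), Brennan et al. (2018), and Brennan and Bresler (2019). The reductions from planted clique to the Gaussian model that we know (Gao et al. 2017, Brennan and Bresler 2019) are tight when $N$ is comparable to the graph size $n$ or exceeds $n^3$. Ours covers every $N\ge n$. On the algorithmic side, screening by a response (Bair et al. 2006), refinement of a warm start (Ma 2013), and direct estimation of a sparse decision (Cai and Liu 2011) are precursors. Kelner et al. (2024) treat sparse regression with latent factors. Our decisions may be dense and constrained.

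The third concerns conflicts between tractability and other desirable properties. Such conflicts are known for truthfulness (Papadimitriou et al. 2008) and rational choice (Camara 2022), in settings where optimization itself is hard. Ours is a convex program, and the difficulty lies in inference. Cryptographic gaps in sample complexity originate with Decatur et al. (1999). Our use of a slightly perturbed objective is related to the separations for adversarially robust classification of Bubeck et al. (2019) and Degwekar et al. (2019).

Section 2 formulates the problem. Section 3 presents the directed algorithms, §4 gives the lower bounds, and §5 concludes. Proofs are in the appendix.

## 2. Problem Formulation

The samples are drawn from $\mathcal N(0,\Sigma_*)$. A decision $u\in\mathbb R^M$ earns

$$\mathcal G(u)=h(u)-u^{\mathrm T}\Sigma_*u .$$

The *objective* $h$ is a known closed proper concave function. It may equal $-\infty$, so it can encode constraints as well as transaction costs. It may be related to $\Sigma_*$ in any way, but it is fixed before the samples are drawn. Our lower bounds use only the linear objectives $h(u)=c^{\mathrm T}u$ of Kao and Van Roy.

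For positive definite $\Sigma$, let $u(\Sigma)$ maximize $h(u)-u^{\mathrm T}\Sigma u$, and let $u_*=u(\Sigma_*)$. We write $|a|$ for the Euclidean norm and $\|a\|=(a^{\mathrm T}\Sigma_*a)^{1/2}$. A decision has *regret at most* $\alpha$ if

$$\mathcal G(u_*)-\mathcal G(u)\le\alpha\|u_*\|^2 .$$

For a linear objective, $\|u_*\|^2=\mathcal G(u_*)$, so regret is the fraction of the optimal payoff that is lost.

A *rule* maps the data, a random seed, and $c$ to a decision $\hat u(c)$. It is *$\alpha$-accurate* on a class of covariance matrices if, for every member and every $c$, its regret is at most $\alpha$ with probability at least $0.9$.

**Definition 1.** A rule is *plug-in* if $\hat u(c)=\frac12\hat\Omega c$ for a matrix $\hat\Omega$ computed without $c$. A rule is *coherent* if, for all data and seeds,

$$(\hat u(c)-\hat u(c'))^{\mathrm T}(c-c')\ge0\quad\text{for all }c,c'. \tag{1}$$

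Suppose that $\hat u(c)$ maximizes $c^{\mathrm T}u-\phi(u)$, where the risk model $\phi$ is any function built without $c$. Adding the optimality inequalities at $c$ and $c'$ gives (1). Coherent rules therefore include:

- optimization under an estimated distribution or an approximate posterior;
- empirical optimization with penalties or constraints;
- robust and distributionally robust optimization;
- averages of any of these, as in resampling.

A rule is *tractable* if it runs in time polynomial in $M$ and $N$. As is customary, we allow real arithmetic and Gaussian sampling; Ma and Wu (2015) discuss discretization. We keep one consequence of finite precision as part of the definition: for $|c|\le5$, nonzero decisions have norm between $2^{-P}$ and $2^{P}$, with $P$ polynomial. The letters $C,C_0,c_0$ denote positive absolute constants.

## 3. Estimation Algorithms

### 3.1. Checking a Model at Its Own Decision

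An estimate need not be close to $\Sigma_*$. It suffices that it act correctly on the decision it recommends.

**Lemma 1.** *Let $u=u(\hat\Sigma)$ and $\eta\le1/2$. If $|\Sigma_*^{-1/2}(\Sigma_*-\hat\Sigma)u|\le\eta\|u\|$, then $u$ has regret at most $4\eta^2$.*

For a linear objective, the sample version of $(\Sigma_*-\hat\Sigma)u$ is $\frac12D^{\mathrm T}c$, where $D$ is the discrepancy matrix in Kao and Van Roy's fixed-point equation. Both of our algorithms use this vector to search for missing structure.

### 3.2. Sparse Loadings

Let $\mathcal S(k,\kappa)$ consist of the matrices $R+F$ such that:

- $R$ is positive and diagonal, with $\max_jR_{jj}\le\kappa\min_jR_{jj}$;
- $F\succeq0$ vanishes outside $T\times T$, for an unknown set $T$ of at most $k$ variables.

The rank and magnitude of $F$ are unrestricted.

Split the data into halves, with sample covariance matrices $S$ and $S'$. For a set $V$ of variables, let $\hat\Sigma_V$ keep the diagonal and the $V\times V$ block of $S$ and set all other entries to zero. Given $\delta\in(0,1)$, set

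$$\epsilon^2=C_0\,\frac{k\log(eM/k)+\log(1/\delta)}{N}.$$

**Algorithm 1** (Directed sparse PCA)

1. Let $V$ be the $k$ variables with the largest $S_{jj}$.
2. Compute $u=u(\hat\Sigma_V)$ and $r=(S'-\hat\Sigma_V)u$. Let $p$ be supported on $V$ and solve $S'_{VV}p_V=r_V$.
3. With $0/0=0$, give each $j\notin V$ the score
$$\xi_j=\frac1{S_{jj}}\left(\frac{r_j^2}{u^{\mathrm T}S'u}+\frac{(S'p)_j^2}{p^{\mathrm T}S'p}\right).$$
Let $J$ index the $k$ largest scores, or all of them if fewer remain.
4. If $\sum_{j\in J}\xi_j\le28\epsilon^2$, return $\hat\Sigma_V$ and $u$. Otherwise draw $j\in J$ with probability proportional to $\xi_j$, add it to $V$, and go to Step 2.

After $3k$ draws, restart from Step 1. After $\lceil\log_2(2/\delta)\rceil$ unsuccessful attempts, return the last decision.

The random draw is in the spirit of adaptive sampling (Deshpande and Vempala 2006). It selects a relevant variable with constant probability, even when no single score is significant.

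**Theorem 1.** *Suppose that $\alpha=10^4\kappa\epsilon^2\le1$. For every $\Sigma_*\in\mathcal S(k,\kappa)$ and every objective $h$, Algorithm 1 has regret at most $\alpha$ with probability at least $1-\delta$. It solves $O(k\log(2/\delta))$ decision problems with a given covariance matrix and otherwise runs in polynomial time.*

For bounded $\kappa$ this rate is optimal, and the objective is not statistically needed to reach it.

**Proposition 1.** *(a) For $2\le k\le M$, no rule is $c_0\min\{1,k\log(eM/k)/N\}$-accurate on $\mathcal S(k,1)$. (b) With unlimited computation, an estimate $\hat\Sigma$ that ignores $h$ satisfies the regret bound of Theorem 1.*

### 3.3. Coded Loadings

Our second family is designed to make the value of the objective as visible as possible. It has $M=K+m$ variables.

A known *code* consists of sets $G_j\subseteq\{1,\dots,K\}$ and signs $b_j$, for $j=1,\dots,m$. An unknown *key* $s\in\{\pm1\}^K$, with $s_1=1$, determines the unit vector

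$$w_j=m^{-1/2}\,b_j\prod_{l\in G_j}s_l .$$

There are $K+1$ independent standard normal factors, $z_0\in\mathbb R$ and $z\in\mathbb R^K$. A sample is

$$x=\big(z,\ (Kz_0+s^{\mathrm T}z)\,w\big)+\mathcal N(0,I_M).$$

Regard $s$ and $w$ as vectors in $\mathbb R^M$, supported on the first and second blocks respectively. With $\Sigma_0=\operatorname{diag}(2I_K,I_m)$,

$$\Sigma_*=\Sigma_0+sw^{\mathrm T}+ws^{\mathrm T}+(K^2+K)ww^{\mathrm T}\ \succeq\ I+K^2ww^{\mathrm T}. \tag{2}$$

**Algorithm 2** (Directed decoding)

1. Compute $u=u(\Sigma_0)$ and $y=(S-\Sigma_0)u$, where $S$ is now the sample covariance matrix of all the data.
2. If $|y_1|\le K^{-3/2}|u|$, return $u$.
3. Otherwise set $\hat s_l=\operatorname{sign}(y_1y_l)$ for $l\le K$, and return the optimal decision for the key $\hat s$.

**Proposition 2.** *Let $N\ge K^5$ and $K\to\infty$. The following hold with probability tending to one, uniformly over $m$, the code, the key, and the objective. (a) Algorithm 2 has regret at most $144/K$. (b) An exhaustive search that ignores the objective recovers $\Sigma_*$ exactly.*

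## 4. Analysis

Call two sequences of distributions *indistinguishable* if every randomized polynomial-time test accepts them with probabilities whose difference tends to zero.

### 4.1. Plug-In Rules

**Assumption 1** (Planted clique). For every $\gamma\in(0,1/2)$, the random graph $G(n,1/2)$ is indistinguishable from the same graph with a clique planted on $\lfloor n^{1/2-\gamma}\rfloor$ random vertices.

**Theorem 2.** *Suppose that Assumption 1 holds, and fix $\gamma\in(0,1)$. Let $k,M,N$ be polynomially bounded, efficiently computable functions of $n$, with $\min\{k^2,M,N\}\ge n$. For all large $n$, any tractable plug-in rule fails to be $(n^{1-\gamma}/N)$-accurate on the class*

$$\{I+\theta vv^{\mathrm T}:\ 0\le\theta\le1,\ |v|=1,\ v\text{ has at most }k\text{ nonzero entries}\}.$$

The matrix $\hat\Omega$ is unrestricted, and the bound is tight up to the factor $n^{\gamma}$ and a logarithm. Indeed, on this class, thresholding has spectral error $O(k\sqrt{\log M/N})$ (Bickel and Levina 2008), and the sample covariance matrix has error $O(\sqrt{M/N})$ for $N\ge M$. Lemma 1 and the option $\hat\Omega=0$ then give regret $O(\min\{k^2\log M,M,N\}/N)$.

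Thus withholding the objective replaces $k$ by $\min\{k^2,M\}$ in the best tractable rate. When $k=\sqrt M$, a tractable plug-in rule gains essentially nothing from sparsity, while Algorithm 1 gains everything that is statistically available.

### 4.2. Coherent Rules

**Assumption 2** (Noisy parities; Blum et al. 1993). Fix $\tau\in(0,1/2)$, and let $m$ be polynomial in $K$. Draw a uniform key $s$ and independent uniform sets $H_1,\dots,H_m\subseteq\{1,\dots,K\}$. Let $\ell_j$ equal $\prod_{l\in H_j}s_l$, with its sign flipped independently with probability $\tau$. Then the pairs $(H_j,\ell_j)$ are indistinguishable from pairs with independent uniform labels.

**Theorem 3.** *Suppose that Assumption 2 holds. Fix an integer $q\ge5$, and let $N=K^q$ and $m=K^{2q+5}$ in the model of §3.3. Draw the code and key uniformly. Form $c$ by keeping each entry of $w$ independently with probability $2/3$ and setting the others to zero.*

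*Let $\hat u_1,\dots,\hat u_L$ be polynomially many coherent rules, evaluated by one tractable algorithm that is given the code. As $K\to\infty$, we have $\mathcal G(u_*)\ge1/18-o(1)$ with probability tending to one, whereas*

$$\max_{i\le L}\ \max_{t\ge0}\ \mathcal G\big(t\,\hat u_i(c)\big)\to0\quad\text{in probability.}$$

Algorithm 2 earns almost the full payoff, for every objective, from $K^5$ samples. Tractable coherent rules do asymptotically no better than abstaining, even with $K^q$ samples. Since $q$ is arbitrary, this gives the gap between $M^\gamma$ and $M^{1/2-\gamma}$ stated in the abstract.

The maxima in Theorem 3 use the true payoff. It therefore does not help to choose a penalty, a confidence radius, or a number of fact. from a polynomial grid by decision-based cross-validation. Rescaling the decision does not help either.

To see why coherence is costly, note that a good decision must hedge $w$. By (1), hedging at $c$ constrains the decisions made at other objectives. Among these is an objective, slightly corrupted using the data, that looks like pure noise to every efficient algorithm. A coherent rule that hedges at $c$ must reveal something about $w$ there as well, which it cannot do efficiently.

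## 5. Conclusion

Separating estimation from optimization can be harmless statistically and still be very costly computationally. A directed estimator avoids this cost by learning only the risks to which its decision is exposed. Our hard objectives are aligned with the factors, which is also the case in which Kao and Van Roy observed their largest gains.

The family in Theorem 3 is engineered, and we make no empirical claim. For sparse loadings, our lower bound covers plug-in rules only. Whether a nonlinear coherent rule can efficiently match Theorem 1 remains open. It is also open whether the exponent $1/2$ in Theorem 3 can be raised to $1$.

## Appendix A. Proofs

### A.1. Directed Estimation

**Proof of Lemma 1.** Let $\Delta=u_*-u$. Since $2\hat\Sigma u$ is a supergradient of $h$ at $u$,

$$\mathcal G(u_*)-\mathcal G(u)\le2\Delta^{\mathrm T}(\hat\Sigma-\Sigma_*)u-\|\Delta\|^2\le\eta^2\|u\|^2 .$$

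Optimality of $u_*$ makes the left side at least $\|\Delta\|^2$. Hence $\|\Delta\|\le\|u\|/2$, and so $\|u\|\le2\|u_*\|$. □

**Proof of Theorem 1.** Write $\mathbb R^A$ for the vectors supported on $A$, and $a_A$ for the projection of $a$ onto $\mathbb R^A$. Set $\eta=8\sqrt\kappa\,\epsilon$. The hypothesis gives $\eta\le1/12$ and $\epsilon\le1/100$.

*Concentration.* Let $\tilde S$ be a sample covariance matrix from $n$ samples. On a fixed $d$-dimensional subspace, with probability at least $1-2e^{-t}$,

$$|a^{\mathrm T}(\tilde S-\Sigma_*)b|\le\epsilon\|a\|\|b\|\quad\text{for all }a,b, \tag{A1}$$

provided that $C\sqrt{(d+t)/n}\le\epsilon\le1$ (Vershynin 2018, Theorem 4.6.1).

There are at most $(eM/k)^{6k}$ sets of size at most $6k$, and each $u(\hat\Sigma_V)$ is independent of $S'$. For large $C_0$, a union bound therefore gives both of the following with probability at least $1-\delta/2$:

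- $S$ satisfies (A1) on $\mathbb R^V$ whenever $|V|\le4k$.
- $S'$ satisfies (A1) on $\mathbb R^A+\operatorname{span}\{u(\hat\Sigma_V)\}$ whenever $|V|\le4k$ and $|A|\le6k$.

We work on this event. Fix an iteration and let $A=T\cup V$. Both $\Sigma_*$ and $\hat\Sigma_V$ are block diagonal, with one block $A$ and singleton blocks elsewhere. Thus

$$|a^{\mathrm T}(\Sigma_*-\hat\Sigma_V)u|\le\epsilon\|a\|\|u\|\quad\text{for }a\in\mathbb R^{A^c}. \tag{A2}$$

*Termination.* For $a\in\mathbb R^{J\setminus T}$, (A1) and (A2) give $|a^{\mathrm T}r|\le2\epsilon\|a\|\|u\|$. Since $a^{\mathrm T}\Sigma_*p=0$, we also have $|a^{\mathrm T}S'p|\le\epsilon\|a\|\|p\|$. Maximizing over $a$ yields

$$\sum_{j\in J\setminus T}\xi_j\le\frac{5\epsilon^2}{(1-\epsilon)^2}\le7\epsilon^2 .$$

Each draw therefore adds a member of $T$ with conditional probability at least $3/4$. At most $k$ draws can do so, and hence an attempt makes at most $4k/3$ draws in expectation. By Markov's inequality it fails with probability below $1/2$. All attempts fail with probability at most $\delta/2$.

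*Accuracy at termination.* For $j\notin V$, Step 1 ensures that some variable outside $T$ has sample variance at least $S_{jj}$. Hence $S_{jj}\le2\max_iR_{ii}$. Since $\Sigma_*\succeq R$, every vector $a$ satisfies

$$\sum_{j\notin V}S_{jj}a_j^2\le2\kappa\|a\|^2 .$$

Let $U=T\setminus V$. At termination, $\sum_{j\in U}\xi_j\le28\epsilon^2$. The Cauchy–Schwarz inequality then gives, for every $a$,

$$|a_U^{\mathrm T}r|\le\eta\|a\|\|u\|,\qquad |a_U^{\mathrm T}S'p|\le\eta\|a\|\|p\|. \tag{A3}$$

We next bound $p$. Its definition implies $u_V^{\mathrm T}Su_V=u_V^{\mathrm T}S'(u-p)$, so $\|u_V\|\le\frac54(\|u\|+\|p\|)$. It also implies

$$p^{\mathrm T}S'p=p^{\mathrm T}r=p^{\mathrm T}(S'-S)u_V+p^{\mathrm T}S'u_U+p^{\mathrm T}S'u_{A^c}.$$

Bound the first term by (A1) and the second by (A3). For the third, use (A1) together with $u_{A^c}\in\mathbb R^A+\operatorname{span}\{u\}$, $p^{\mathrm T}\Sigma_*u_{A^c}=0$, and $\|u_{A^c}\|\le\|u\|$. This gives

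$$(1-\epsilon)\|p\|\le2\epsilon\|u_V\|+(\eta+\epsilon)\|u\|,$$

and hence $\|p\|\le3\eta\|u\|$.

Finally, let $a\in\mathbb R^A$. Since $r-S'p$ vanishes on $V$,

$$a^{\mathrm T}(\Sigma_*-\hat\Sigma_V)u=a^{\mathrm T}(\Sigma_*-S')u+a^{\mathrm T}S'p+a_U^{\mathrm T}(r-S'p).$$

By (A1) and (A3), this is at most $5\eta\|a\|\|u\|$ in absolute value. Together with (A2), it verifies the hypothesis of Lemma 1 with $6\eta$ in place of $\eta$. The regret is at most $144\eta^2\le\alpha$. □

**Proof of Proposition 1.** We use the standard bound

$$\mathrm{KL}\big(\mathcal N(\mu,\Sigma)\,\|\,\mathcal N(\mu',\Sigma')\big)\le\tfrac12|\mu-\mu'|^2+\tfrac14\|\Sigma-\Sigma'\|_F^2\quad\text{for }\Sigma,\Sigma'\succeq I. \tag{A4}$$

(a) The Varshamov–Gilbert bound gives a $1/2$-separated set of $(k-1)$-sparse unit vectors $b\perp e_1$ whose log-cardinality is at least $k\log(eM/k)/C$. For $\beta\le1$, take $f=e_1+\beta b$, $\Sigma_*=I+ff^{\mathrm T}$, and $c=e_1$.

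The optimal decisions $\frac12(e_1-f/(2+\beta^2))$ are $\beta/12$-separated, and the regret of any $u$ is at least $4|u-u_*|^2$. Thus regret below $\beta^2/144$ identifies $b$. By (A4), the divergences between the laws of the data are $O(N\beta^2)$. Fano's inequality gives the claim when $\beta^2$ is a small constant multiple of $\min\{1,k\log(eM/k)/N\}$.

(b) Choose any $\hat\Sigma\in\mathcal S(k,\kappa)$ with $|a^{\mathrm T}(S-\hat\Sigma)a|\le\epsilon\,a^{\mathrm T}\hat\Sigma a$ for all $2k$-sparse $a$. On the concentration event above, $\Sigma_*$ is such a choice. The matrices $\hat\Sigma$ and $\Sigma_*$ share a block decomposition with blocks of size at most $2k$. Hence $(1-3\epsilon)\Sigma_*\preceq\hat\Sigma\preceq(1+3\epsilon)\Sigma_*$, and Lemma 1 applies. □

**Proof of Proposition 2.** Fix $u\ne0$; the case $u=0$ is immediate. Let $e=w^{\mathrm T}u$ and $t=K^{-3/2}|u|$. By (2), $\mathrm E y_l=es_l$ for $l\le K$. Also,

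$$\|u\|\le2|u|+2K|e|\le2K^{3/2}(t+|e|).$$

Bernstein's inequality for products of Gaussian variables gives

$$\max_{l\le K}|y_l-es_l|\le(t+|e|)/4 \tag{A5}$$

with probability at least $1-2K\exp(-c_0N/K^3)$.

If $|y_1|>t$, then (A5) implies $|e|>3t/5$. Each error is then below $|e|$, so $\hat s=s$. If $|y_1|\le t$, then $|e|\le5t/3$. In that case, since $|\Sigma_*^{-1/2}w|\le1/K$,

$$|\Sigma_*^{-1/2}(\Sigma_*-\Sigma_0)u|\le K^{-1/2}|u|+3K|e|\le6K^{-1/2}\|u\|.$$

Lemma 1 proves (a).

For (b), apply the same test with $u$ equal to the vector $w$ of each possible key. By a union bound, (A5) holds for all $2^{K-1}$ choices with probability tending to one. The true key has $e=1$, so it reaches Step 3. Every choice that reaches Step 3 decodes $s$ correctly. □

### A.2. Plug-In Rules

To prove Theorem 2, we first generate an arbitrary number of Gaussian samples from two noisy matrices.

**Lemma 2.** *Let $N\ge n$, $0<\lambda\le\sqrt n$, and $\theta=\lambda^2/(4\sqrt{nN})$. Let $Y_1,Y_2$ each equal $\lambda vv^{\mathrm T}$ plus an independent $n\times n$ standard Gaussian matrix, where $v$ is an unknown unit vector. Given $\lambda$, a polynomial-time algorithm turns $(Y_1,Y_2)$ into $N$ independent samples from $\mathcal N(0,I+\theta vv^{\mathrm T})$, up to total variation error $C(\lambda^2/n+ne^{-c_0n})$.*

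*Proof.* Conjugate both matrices by a uniformly random orthogonal matrix, and undo this rotation on the output. We may then treat $v$ as uniform on the sphere and bound the average error.

*Producing $n$ samples.* Draw an independent uniform orthogonal matrix $O$, a variable $\chi^2\sim\chi^2_n$, and a standard Gaussian matrix $Z$. Let $a=\sqrt{2\theta}\,\chi/\lambda$. Except with probability $e^{-c_0n}$, we have $a\le1$. Since $\chi Ov$ is standard Gaussian, the rows $x^{(1)},\dots,x^{(n)}$ of

$$aOY_1+\sqrt{1-a^2}\,Z$$

are, up to this error, independent $\mathcal N(0,I+2\theta vv^{\mathrm T})$ vectors.

*The target law.* Let $X$ be the desired $N\times n$ data matrix, and write $X^{\mathrm T}X=LL^{\mathrm T}$ with $L$ lower triangular. Put

$$\sigma_j=\sum_{i\le j}v_i^2,\qquad\theta_j=\frac{\theta}{1+\theta\sigma_j}.$$

Given the first $j$ coordinates of a sample, the remaining coordinates have covariance $I+\theta_jv_{>j}v_{>j}^{\mathrm T}$. By Bartlett's decomposition (Muirhead 1982, §3.2), the columns of $L$ are independent, with

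$$L_{jj}^2\sim(1+\theta_{j-1}v_j^2)\,\chi^2_{N-j+1},$$

$$L_{>j,j}\mid L_{jj}\sim\mathcal N\big(L_{jj}\theta_jv_jv_{>j},\ I+\theta_jv_{>j}v_{>j}^{\mathrm T}\big). \tag{A6}$$

*Simulation.* Let $\tilde\theta_j=\theta/(1+\theta j/n)$. Draw $L_{jj}^2\sim\chi^2_{N-j+1}$ and set

$$L_{>j,j}=a_j(Y_2)_{>j,j}+b_jx^{(j)}_{>j}+\sqrt{1-a_j^2-b_j^2}\;g_j,$$

where $a_j=L_{jj}\tilde\theta_j/\lambda$, $b_j^2=\tilde\theta_j/(2\theta)$, and $g_j$ is standard Gaussian. The square roots are real when every $L_{jj}^2\le2N$, which fails with probability at most $ne^{-c_0n}$. This produces (A6) with $\tilde\theta_j$ in place of $\theta_j$.

We have $|\theta_j-\tilde\theta_j|\le\theta^2|\sigma_j-j/n|$. Also, $\mathrm{KL}(\chi^2_\nu\|(1+t)\chi^2_\nu)\le\nu t^2/4$ for $t\ge0$. By (A4) and the chain rule, the divergence from the simulated law to the target is at most

$$\frac{N\theta^2}4\sum_jv_j^4+\theta^4\sum_j(Nv_j^2+1)(\sigma_j-j/n)^2 .$$

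On the sphere, $\mathrm Ev_j^4\le3/n^2$ and $\mathrm E(\sigma_j-j/n)^4\le C/n^2$. The expected divergence is therefore at most $CN\theta^2/n\le C\lambda^4/n^2$. Pinsker's inequality gives the stated error. Output $QL^{\mathrm T}$, where $Q$ is a uniform $N\times n$ matrix with orthonormal columns. □

**Proof of Theorem 2.** Suppose that a tractable plug-in rule is $\alpha$-accurate, with $\alpha=n^{1-\gamma}/N$, for infinitely many $n$. We detect a planted clique $T_0$ of size $k_0=\lfloor n^{1/2-\gamma/8}\rfloor$.

*Adding a diagonal.* Give each vertex an independent fair bit. Resample all edges incident to vertices whose bit is zero. Without a clique, all edge and vertex bits are independent and fair.

With a clique, let $T$ be the members of $T_0$ whose bit is one. Then $|T|\ge k_0/3$ with probability tending to one. Given $T$, all bits within $T$ are one, and the other edge bits are independent and fair. The other vertex bits are fair, except that they vanish on the uniformly random set $W=T_0\setminus T$. For an independent copy $W'$, their $\chi^2$ divergence from fair bits is

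$$\mathrm E\,2^{|W\cap W'|}-1\le\exp\big(k_0^2/(n-k_0)\big)-1=o(1).$$

We may therefore treat all bits outside $T\times T$ as fair.

*Passing to Gaussian entries.* Let $\mu=1/\log n$ and $Q_0=\mathcal N(0,I_6)$. Let $Q_1$ be $\mathcal N(\mu\mathbf 1,I_6)$, conditioned on its density relative to $Q_0$ being at most $3/2$. The conditioning removes mass at most $e^{-c_0\log^2n}$, and $2Q_0-Q_1$ is a probability measure for large $n$.

By rejection sampling, replace each one by a draw from $Q_1$ and each zero by a draw from $2Q_0-Q_1$. Use the coordinates to fill entries $(i,j)$ and $(j,i)$ of three matrices $Y_1,Y_2,Y_3$, taking only three coordinates when $i=j$.

Without a clique, these matrices are independent and standard Gaussian. With a clique, up to error $o(1)$, each has the additional mean $\lambda vv^{\mathrm T}$, where $v=\mathbf 1_T/\sqrt{|T|}$ and $\lambda=\mu|T|$.

*The test.* For each possible value of $|T|$, apply Lemma 2 to $(Y_1,Y_2)$. Append $M-n$ independent standard normal coordinates to each sample, and run the rule. Let $\Delta$ be the leading $n\times n$ block of $I-\hat\Omega$. Declare a clique if, in some run,

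$$\langle\Delta,Y_3\rangle>\|\Delta\|_F\log n .$$

Without a clique, $Y_3$ is standard Gaussian and independent of every $\Delta$. The test then accepts with probability $o(1)$.

With a clique, consider the run that uses the correct $|T|$. Up to error $o(1)$, its samples have covariance $\Sigma_*=I+\theta vv^{\mathrm T}$. Let $E$ consist of the first $n$ columns of $\hat\Omega-\Sigma_*^{-1}$. Accuracy implies

$$\mathrm P(|Ec|^2>\alpha|c|^2)\le0.1\quad\text{for each }c\in\mathbb R^n. \tag{A7}$$

For a uniform sign vector $c$, the variable $|Ec|^2$ has conditional mean $\|E\|_F^2$ and second moment at most $3\|E\|_F^4$. By the Paley–Zygmund inequality, it is at least $\|E\|_F^2/9$ with conditional probability at least $1/4$. Thus (A7) gives $\mathrm P(\|E\|_F^2>9n\alpha)\le0.4$.

Applying (A7) also to $c=v$, we obtain, with probability at least $1/2$,

$$v^{\mathrm T}\Delta v\ge\theta/2-\sqrt\alpha,\qquad\|\Delta\|_F\le\theta+3\sqrt{n\alpha}.$$

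For large $n$, we have $\lambda\ge n^{1/2-\gamma/7}$, and hence $\sqrt\alpha\le4\theta n^{-3\gamma/14}$. Therefore

$$\frac{\lambda\,v^{\mathrm T}\Delta v}{\|\Delta\|_F}\ge c_0n^{\gamma/14}.$$

The test accepts with probability at least $1/2-o(1)$, contradicting Assumption 1. □

### A.3. Coherent Rules

To prove Theorem 3, we need two lemmas. The first simulates the data together with a close approximation to $w$. Its shift of parity sets is the device that Applebaum et al. (2009) use for key-dependent encryption.

**Lemma 3.** *Fix $\tau\in(0,1/4)$, and let $N,m$ be as in Theorem 3. A polynomial-time algorithm maps the pairs $(H_j,\ell_j)$ to a code, a data set, and a vector $\tilde w\in\{\pm m^{-1/2}\}^m$, with the following properties.*

*(a) If the labels are uniform, then $\tilde w$ is uniform and independent of the code and data.*

*(b) If the labels are noisy parities of $s$, then the joint law of the key, code, and data is within $o(1)$ in total variation of that in Theorem 3. Moreover, $|\tilde w-w|^2\le9\tau$ with probability tending to one.*

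*Proof.* Draw standard Gaussian vectors $Z_0,\dots,Z_K\in\mathbb R^N$ of factor values. Generate the first $K$ columns of the data from the model, which does not require the key. Put

$$\zeta_1=\frac{Z_1+KZ_0}{\sqrt m},\qquad\zeta_l=\frac{Z_l}{\sqrt m}\quad(l\ge2),\qquad\zeta=\sum_ls_l\zeta_l .$$

Write $\omega_j=\sqrt m\,w_j$. The $j$th remaining column should have law $\mathcal N(\omega_j\zeta,I_N)$. With probability tending to one, $\Lambda=\sum_l|\zeta_l|\le CK\sqrt{N/m}$. We condition on such factor values.

Independently for each $j$, proceed as follows.

1. Draw the column $g\sim\mathcal N(0,I_N)$ and an independent uniform sign $\tilde\omega_j=\sqrt m\,\tilde w_j$.
2. Set $t_l=\zeta_l^{\mathrm T}g$. If $\sum_l|t_l|>2\tau$, reset every $t_l$ to zero.
3. Let $\beta_1=t_1+(1-4\tau)\tilde\omega_j$ and $\beta_l=t_l$ for $l\ge2$. Then $\sum_l|\beta_l|\le1-2\tau$.
4. Select index $l$ with probability $|\beta_l|/(1-2\tau)$, and set $G_j=H_j\triangle\{l\}$ and $b_j=\operatorname{sign}(\beta_l)\ell_j$. With the remaining probability, draw $(G_j,b_j)$ uniformly.

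If the labels are uniform, then $(G_j,b_j)$ is uniform given $g$ and $\tilde\omega_j$. This proves (a).

For (b), condition on $s$. When $l$ is selected, $\omega_j$ equals $\operatorname{sign}(\beta_l)s_l$, flipped with probability $\tau$. The set $G_j$ is uniform and independent of both the selection and the flip. Hence $\mathrm E[\omega_j\mid G_j,g,\tilde\omega_j]=\sum_l\beta_ls_l$.

Let $t(g)=\sum_lt_ls_l$. Relative to independent uniform and Gaussian variables, $(G_j,b_j,g,\tilde\omega_j)$ therefore has density

$$1+\omega_jt(g)+(1-4\tau)\,\omega_j\tilde\omega_j .$$

Since $t$ is odd, the code is uniform. Also, $\tilde\omega_j\ne\omega_j$ with probability $2\tau$, independently over $j$. Thus $|\tilde w-w|^2\to8\tau$ in probability.

Given the code, $g$ has density $f=1+\omega_jt(g)\ge1/2$ relative to $\mathcal N(0,I_N)$. The desired density is $f_*=\exp(\omega_j\zeta^{\mathrm T}g-|\zeta|^2/2)$. Under $\mathcal N(0,I_N)$, for large $K$,

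$$\mathrm E(f_*-1-\omega_j\zeta^{\mathrm T}g)^2=e^{|\zeta|^2}-1-|\zeta|^2\le\Lambda^4,$$

$$\mathrm E(\zeta^{\mathrm T}g-t(g))^2\le\frac{\mathrm E\big(\sum_l|\zeta_l^{\mathrm T}g|\big)^4}{4\tau^2}\le\frac{3\Lambda^4}{4\tau^2}.$$

The squared Hellinger distance is at most $2\mathrm E(f_*-f)^2=O(\Lambda^4/\tau^2)$. Summing over the columns gives $O(K^4N^2/(m\tau^2))=o(1)$. □

The second lemma lets us query a coherent rule without assuming that it is continuous.

**Lemma 4.** *Let $\hat u$ satisfy (1), and let $\lambda>0$ and $|c'|\le1$. Put $\Phi(y)=y+\lambda\hat u(y)-c'$. There is a point $y_*$ such that*

$$\Phi(y)^{\mathrm T}(y-y_*)\ge|y-y_*|^2\quad\text{for all }y. \tag{A8}$$

*Suppose that $|y_*|\le4$ and that $|\hat u|\le2^P$ on the ball of radius $5$. For $\eta\in(0,1)$, one can compute a list of points in that ball, one of which is within $\eta$ of $y_*$. The number of operations and evaluations of $\hat u$ is polynomial in $M$, $P$, $\log(2+\lambda)$, and $\log(1/\eta)$.*

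*Proof.* Extend $\lambda\hat u$ to a maximal monotone operator $B$. Minty's (1962) theorem states that $I+B$ is onto, so $c'-y_*\in B(y_*)$ for some $y_*$. Monotonicity gives (A8).

Run the ellipsoid method from the ball of radius $5$ (Grötschel et al. 1988). At a center outside the ball, use a cut that retains the ball. At a center $y$ inside it, list $y$ and retain the halfspace $\{z:\Phi(y)^{\mathrm T}(y-z)\ge0\}$. Stop if $\Phi(y)=0$, since then $y=y_*$.

Unless a listed point is within $\eta$ of $y_*$, (A8) shows that every cut retains the ball of radius $\eta^2/(6+\lambda2^P)$ about $y_*$. Each cut reduces the volume by a factor of at least $e^{1/(2M+2)}$, so this can continue for only polynomially many steps. □

**Proof of Theorem 3.** The decision $\frac12(c-(w^{\mathrm T}c)w)$ earns $\frac14(|c|^2-(w^{\mathrm T}c)^2)$. Both $|c|^2$ and $w^{\mathrm T}c$ tend to $2/3$, so this payoff tends to $1/18$.

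*A sufficient inequality.* Assign to each of the last $m$ coordinates an independent uniform type in $\{0,1,2\}$. Generate $c$, and an auxiliary vector $d$, according to the first two rows below. The last two rows will be used in the test. All four vectors vanish on the first $K$ coordinates.

| Type | $0$ | $1$ | $2$ |
|---|---|---|---|
| $c_j$ | $0$ | $w_j$ | $w_j$ |
| $d_j$ | $-w_j/2$ | $-w_j/2$ | $0$ |
| $c'_j$ | $-\tilde w_j/2$ | $\tilde w_j/2$ | $\tilde w_j$ |
| $\tilde d_j$ | $-\tilde w_j/2$ | $-\tilde w_j/2$ | $0$ |

Fix $\epsilon\in(0,1)$. Let $\mathcal B$ be the event that some decision $u=\hat u_i(c)$ satisfies $d^{\mathrm T}u>\epsilon|u|$. We claim that $\mathrm P(\mathcal B)\to0$.

To see that this suffices, condition on the key, code, data, seed, and $c$. The choices between types $1$ and $2$ remain independent and fair, and $d$ has conditional mean $(c-2w)/4$. By Hoeffding's inequality, with probability at least $1-2Le^{-c_0\epsilon^2m}$, all $L$ decisions satisfy

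$$|d^{\mathrm T}u-(c-2w)^{\mathrm T}u/4|\le\epsilon|u|.$$

Outside $\mathcal B$, (2) then gives

$$c^{\mathrm T}u\le2w^{\mathrm T}u+8\epsilon|u|\le(2/K+8\epsilon)\|u\|.$$

Hence $\max_{t\ge0}\mathcal G(tu)\le(2/K+8\epsilon)^2/4$. Since $\epsilon$ is arbitrary, the theorem follows from the claim.

*The test.* Take $\tau=\epsilon^2/900$. Given pairs $(H_j,\ell_j)$, apply Lemma 3, draw the types and the seed, and form $c'$ and $\tilde d$.

For each rule $\hat u_i$ and each $\lambda=\epsilon2^j$ with integer $|j|\le P+1$, run the procedure of Lemma 4 for its allotted number of steps, with $\eta=\epsilon^2/6$. Accept if some listed point $y$ satisfies

$$(c'-y)^{\mathrm T}\tilde d\ge\epsilon^2/4 .$$

This takes polynomial time. The lists depend only on the code, the data, the seed, and $c'$.

*Uniform labels.* Condition on the code, data, seed, and $c'$. By Lemma 3(a), types $0$ and $1$ remain equally likely at each coordinate with $|c'_j|=1/(2\sqrt m)$. The nonzero entries of $\tilde d$ are therefore independent symmetric variables of that magnitude. Since $|c'-y|\le6$, each listed point passes with probability at most $e^{-c_0\epsilon^4m}$. The test accepts with probability $o(1)$.

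*Noisy parities.* By Lemma 3(b), with probability at least $\mathrm P(\mathcal B)-o(1)$, the event $\mathcal B$ occurs and $\nu=|\tilde w-w|\le\epsilon/10$. Let $u$ witness $\mathcal B$. It is nonzero, so one of the tested values of $\lambda$ has $\rho=\lambda|u|\in[\epsilon/2,\epsilon]$.

Apply (A8) at $y=c$. First, it gives $|c-y_*|\le|\Phi(c)|\le3$, so $|y_*|\le4$, as Lemma 4 requires. Second, with $e=c'-y_*$ and $\Delta=c'-c$, it rearranges to

$$e^{\mathrm T}\Delta\ge\lambda u^{\mathrm T}\Delta+|e|^2-\lambda u^{\mathrm T}e .$$

The table shows that $|\Delta-d|\le\nu$ and $|\Delta-\tilde d|\le\nu$. Consequently,

$$e^{\mathrm T}\tilde d\ \ge\ \rho(\epsilon-\nu)+|e|^2-(\rho+\nu)|e|\ \ge\ \rho(\epsilon-\nu)-\frac{(\rho+\nu)^2}{4}\ \ge\ \frac{\epsilon^2}{3}.$$

Some listed point is within $\epsilon^2/6$ of $y_*$, and $|\tilde d|\le1/2$. That point passes the test.

The two acceptance probabilities thus differ by at least $\mathrm P(\mathcal B)-o(1)$. Assumption 2 implies that $\mathrm P(\mathcal B)\to0$. □

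## References

Applebaum B, Cash D, Peikert C, Sahai A (2009) Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *Proc. CRYPTO*.

Bair E, Hastie T, Paul D, Tibshirani R (2006) Prediction by supervised principal components. *J. Amer. Statist. Assoc.* 101.

Berthet Q, Rigollet P (2013) Complexity theoretic lower bounds for sparse principal component detection. *Proc. COLT*.

Bickel PJ, Levina E (2008) Covariance regularization by thresholding. *Ann. Statist.* 36(6).

Blum A, Furst M, Kearns M, Lipton RJ (1993) Cryptographic primitives based on hard learning problems. *Proc. CRYPTO*.

Brennan M, Bresler G (2019) Optimal average-case reductions to sparse PCA: From weak assumptions to strong hardness. *Proc. COLT*.

Brennan M, Bresler G, Huleihel W (2018) Reducibility and computational lower bounds for problems with planted sparse structure. *Proc. COLT*.

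Bubeck S, Lee YT, Price E, Razenshteyn I (2019) Adversarial examples from computational constraints. *Proc. ICML*.

Cai TT, Liu W (2011) A direct estimation approach to sparse linear discriminant analysis. *J. Amer. Statist. Assoc.* 106.

Camara MK (2022) Computationally tractable choice. *Proc. ACM Conf. Economics and Computation*.

Decatur SE, Goldreich O, Ron D (1999) Computational sample complexity. *SIAM J. Comput.* 29(3).

Degwekar A, Nakkiran P, Vaikuntanathan V (2019) Computational limitations in robust classification and win-win results. *Proc. COLT*.

Deshpande A, Vempala S (2006) Adaptive sampling and fast low-rank matrix approximation. *Proc. RANDOM*.

Elmachtoub AN, Grigas P (2022) Smart "predict, then optimize." *Management Sci.* 68(1).

Elmachtoub AN, Lam H, Zhang H, Zhao Y (2023) Estimate-then-optimize versus integrated-estimation-optimization versus sample average approximation: A stochastic dominance perspective. arXiv:2304.06833.

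Gao C, Ma Z, Zhou HH (2017) Sparse CCA: Adaptive estimation and computational barriers. *Ann. Statist.* 45(5).

Goldberg LR, Papanicolaou A, Shkolnik A (2022) The dispersion bias. *SIAM J. Financial Math.* 13(2).

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin).

Gurdogan H, Shkolnik A (2024) The quadratic optimization bias of large covariance matrices. arXiv:2410.03053.

Hu Y, Kallus N, Mao X (2022) Fast rates for contextual linear optimization. *Management Sci.* 68(6).

Kao Y-H, Van Roy B (2014) Directed principal component analysis. *Oper. Res.* 62(4):957–972.

Kelner J, Koehler F, Meka R, Rohatgi D (2024) Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. *Proc. COLT*.

Ma Z (2013) Sparse principal component analysis and iterative thresholding. *Ann. Statist.* 41(2).

Ma Z, Wu Y (2015) Computational barriers in minimax submatrix detection. *Ann. Statist.* 43(3).

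Minty GJ (1962) Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29(3).

Muirhead RJ (1982) *Aspects of Multivariate Statistical Theory* (Wiley, New York).

Papadimitriou C, Schapira M, Singer Y (2008) On the hardness of being truthful. *Proc. FOCS*.

Vershynin R (2018) *High-Dimensional Probability* (Cambridge University Press, Cambridge, UK).
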